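# Exact Gaussian Mixture Steering via Stepwise Randomization: Cost Bounds and an Exponential Separation from Single-Draw Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of steering a noise-free discrete-time linear system exactly from one Gaussian mixture model (GMM) to another when the controller chooses at random among $K$ affine laws. Balci and Bakolas draw the law once. We allow a new draw at every step, with arbitrary state-dependent probabilities. We consider controllable systems with $n$ states, $m$ inputs, invertible state matrices and quadratic cost, and nondegenerate mixtures with $r$ and $t$ components. For $K\ge r+t$, we construct an exact policy whose cost exceeds the optimum over all policies by at most $\kappa^{C}(K-r-t+1)^{-2/m}$. Here $\kappa$ bounds the size and conditioning of the data, and $C$ is absolute. If $n>2m$ and the first input matrix has full column rank, the order $K^{-2/m}$ is optimal for worst-case mixtures. We also give a single-input example with $n+1$ target components in which a fixed small relative accuracy requires exponentially many laws in $n$ with a single draw, but only polynomially many with repeated draws. The results count affine laws and do not bound the effort of computing the selection probabilities.

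## I. Introduction

We consider the problem of steering the state distribution of a linear system between two GMMs at minimum expected quadratic cost. Balci and Bakolas [1] join pairs of Gaussian components by covariance steering laws and select one of these laws at random at the initial time. A linear program (LP) gives the weights. The resulting policy matches the desired distribution exactly and needs at most $r+t-1$ laws, but in general it is not optimal among all policies.

We ask how far this design can be improved while keeping both the exact terminal distribution and a finite list of affine laws. The answer depends on when the random selection takes place. With a single draw, closing the optimality gap can require exponentially many laws, however the laws and their probabilities are chosen. With a draw at every step, it suffices to add a finite alphabet of constant inputs to the laws of [1].

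***Literature Review:*** The LP of [1] is a dynamic version of the mixture Wasserstein problem [2], [3]. Its value is generally larger than the unrestricted optimum, which is an optimal transport cost [7]. Continuous-time Markov policies assembled from component laws appear in [4].

The closest work is that of Rapakoulias, Liu and Tsiotras [5]. They redraw the component law at every step, with probabilities given by the component likelihoods, and prove that the control effort is then the *same* as with a single draw [5, Thm. 3]. We show that the two architectures differ sharply once the laws and probabilities are free. Huang [6] determines when componentwise Schrödinger bridges are asymptotically optimal. He also obtains dual bounds that converge at rate $K^{-1/n}\log^2K$ with $K$-component potentials, but the associated processes do not match the target.

The order $K^{-2/m}$ is familiar from vector quantization [8], and finite action sets have been studied for Markov decision processes [9]. Those results prescribe no terminal distribution, and their lower bounds concern finitely many points rather than finitely many affine laws. Our construction borrows subtractive dither [10], the Markov reduction of Derman and Strauch [11], and a monotonicity argument for the growth of transport maps of the kind used in [12].

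***Main Contributions:*** All results assume controllability, invertible state matrices and positive definite component covariances.

1. Theorem 1 gives exact stepwise policies with excess cost $O(K^{-2/m})$ for every pair of GMMs. The constant is polynomial in the dimensions and the conditioning.
2. Theorem 2 gives a matching worst-case lower bound for every system with $n>2m$ and $\operatorname{rank}B_0=m$. For $n=2m$ the bounds differ by a factor $\log^2K$. For $n<2m$ our lower bound is $K^{-4/n}$, and we do not prove a matching upper bound.
3. Theorem 3 separates single-draw from stepwise policies exponentially in $n$, using one input and $n+1$ target components.

***Organization of the Paper:*** Section II defines the two policy classes. Section III treats steering between points and between components. Section IV constructs the stepwise policy. Section V proves the lower bounds, Section VI presents the separating example, and Section VII concludes.

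## II. Problem Formulation

**Notation:** We write $|\cdot|$ for the Euclidean norm and $\langle x\rangle=(1+|x|^2)^{1/2}$. Matrix norms are operator norms. The standard Gaussian density is $\phi$, and $P_\#\rho$ is the image of $\rho$ under the map $P$. Densities are identified with their measures. The uniform distribution on $[-h/2,h/2]^{mN}$ is $\mathcal U(h)$. Scalar functions act on vectors coordinatewise.

**Preliminaries:** We use three standard facts.

**(F1)** For a nonnegative quadratic cost $\mathcal C_0(x)+\mathcal C_1(y)-x^{\mathrm T}\Theta y$ and marginals with equal mass and finite second moments, an optimal coupling exists. Any two points of its support satisfy $(\tilde x-x)^{\mathrm T}\Theta(\tilde y-y)\ge0$ [13, Thms. 4.1, 5.10].

**(F2)** If a weakly continuous curve of probability densities with finite second moments solves $\partial_s\varrho_s+\operatorname{div}\mathbf F_s=0$, then $W_2^2(\varrho_0,\varrho_1)\le\int_0^1\!\int|\mathbf F_s|^2/\varrho_s$ [14, Thm. 8.3.1].

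**(F3)** (van der Corput) If $f$ is smooth and real with $|f''|\ge\lambda>0$ on $[-1,1]$, then $|\int_{-1}^1\exp(\mathrm if)\,\phi|\le C\lambda^{-1/2}$ with $C$ absolute [15, Ch. VIII, §1.2].

**Problem Setup:** Consider
$$x_{k+1}=A_kx_k+B_ku_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,\quad 0\le k<N.$$
Stack the inputs into $U\in\mathbb R^{mN}$ and write $x_N=\Phi x_0+\mathbf BU$. As in [1], the cost is
$$J(x_0,U)=\sum_{k=0}^{N-1}\|u_k\|_{R_k}^2+\sum_{k=0}^{N}\|x_k-x_k'\|_{Q_k}^2,\qquad R_k\succ0,\quad Q_k\succeq0,$$
where the $x_k'$ are given reference states. The initial distribution $\rho_0$ and the desired distribution $\rho_d$ are GMMs with $r$ and $t$ components.

**Assumption 1.** The Gramian $\mathbf B\mathbf B^{\mathrm T}$ and all $A_k$ are invertible, and all component covariances are positive definite.

This assumption is in force throughout. Invertibility of $A_k$ holds for every sampled continuous-time linear system.

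A policy is *exact* if $x_0\sim\rho_0$ gives $x_N\sim\rho_d$. Let $J^\star$ be the infimum of $\mathbb E[J]$ over all exact randomized policies. This is the value of [1, Problem 1].

**Definition 1.** A *single-draw policy with $K$ laws* draws $j\in\{1,\dots,K\}$ with probability $\gamma_j(x_0)$ and applies $u_k=L_k^jx_0+\bar u_k^j$ for all $k$.

**Definition 2.** A *stepwise policy with $K$ laws* draws, at each time $k$, a new index $j\in\{1,\dots,K\}$ with probability $\gamma_{k,j}(x_k)$ and applies $u_k=L_k^jx_k+\bar u_k^j$.

The probabilities are arbitrary measurable functions. Both classes store $KN$ gains and offsets. The policies of [1] are single-draw policies.

**Problem 1 (Excess Cost with $K$ Laws).** Bound $\Delta_K^{\rm once}$ and $\Delta_K^{\rm step}$, the infima of $\mathbb E[J]-J^\star$ over exact policies in Definitions 1 and 2, respectively. An empty infimum is $+\infty$.

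## III. Optimal Steering Between Points and Between Components

Let $U^\star(x,y)$ minimize $J(x,U)$ subject to $\Phi x+\mathbf BU=y$. The minimizer is unique and affine in $(x,y)$. Its cost is a nonnegative quadratic function
$$\mathcal C(x,y)=J(x,U^\star(x,y))=\mathcal C_0(x)+\mathcal C_1(y)-x^{\mathrm T}\Theta y.$$
Thus $J^\star$ is the minimum of $\int\mathcal C\,d\pi$ over couplings $\pi$ of $\rho_0$ and $\rho_d$. Expanding $J(x_0,\cdot)$ about its constrained minimizer gives, on every trajectory,
$$J(x_0,U)\ge\mathcal C(x_0,x_N)+\|u_0-u_0^\star(x_0,x_N)\|_{R_0}^2.\tag{1}$$

**Lemma 1.** *The matrix $\Theta$ is invertible, and*
$$u_0^\star(x,y)=u_0^\star(x,0)+G_0\Theta y,\qquad G_0=\tfrac12R_0^{-1}B_0^{\mathrm T}A_0^{-\mathrm T}.$$

*Proof.* Neither $\Theta$ nor the linear part of $U^\star$ depends on the reference states, so set them to zero. The optimality conditions are
$$R_ku_k=-B_k^{\mathrm T}p_{k+1},\qquad p_k=Q_kx_k+A_k^{\mathrm T}p_{k+1},\qquad\nabla_x\mathcal C=2p_0.$$
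At $x=0$ they give $A_0^{\mathrm T}p_1=p_0=-\Theta y/2$, which proves the formula.

If $x_k=p_k=0$, then $p_{k+1}=0$, $u_k=0$ and $x_{k+1}=0$. Hence $\Theta y=0$ implies $y=x_N=0$. ∎

Let $\kappa\ge2$ be an upper bound for $n$, for $mN$, and for the norms of the following:

- the matrices $\Phi^{-1}$, $\mathbf B$ and $\Theta^{-1}$;
- the matrix, vector and scalar coefficients of $J$ and $U^\star$;
- all component means, covariances and inverse covariances.

It does not involve $r$, $t$ or the mixture weights. In Sections III and IV, $C$ denotes an absolute constant that may change between occurrences. We write $a\lesssim b$ for $a\le\kappa^Cb$, and $a\approx b$ when also $b\lesssim a$. In particular, $\mathcal C(x,y)\lesssim\langle x\rangle^2+\langle y\rangle^2$.

Take an optimal vertex of the LP in [1, Thm. 1], whose feasible points are the couplings of the two weight vectors. It has at most $r+t-1$ positive entries $\lambda_e$, indexed by pairs $e$ of an initial and a desired component.

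Let $T_e$ be the $\mathcal C$-optimal map between these two Gaussians. It is affine, and the linear part of $\Theta T_e$ is symmetric positive definite. We call $U=U^\star(x_0,T_e(x_0))$ the *component law* $e$.

Choose an affine map $P_e$ carrying $\phi$ to the initial component, and put $P_e'=T_e\circ P_e$. Denote their linear parts by $S_e$ and $S_e'$. These matrices and their inverses have norm at most $\sqrt\kappa$, and
$$\rho_0=\sum_e\lambda_e(P_e)_\#\phi,\qquad\rho_d=\sum_e\lambda_e(P_e')_\#\phi,\qquad\langle P_e(\xi)\rangle\approx\langle\xi\rangle\approx\langle P_e'(\xi)\rangle.\tag{2}$$

**Lemma 2.** *Under a component law, $u_k$ is an affine function of $x_k$.*

*Proof.* It suffices to show that the linear part of $x_0\mapsto x_k$ is injective. Set the reference states to zero. Suppose that the optimal trajectory from $v\ne0$ to $w=S_e'S_e^{-1}v$ passes through zero at time $k$.

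Cut the trajectory there and extend each piece by zero states and inputs. This gives $\mathcal C(v,w)\ge\mathcal C(v,0)+\mathcal C(0,w)$, that is, $v^{\mathrm T}\Theta w\le0$. But $\Theta S_e'S_e^{-1}\succ0$, a contradiction. ∎

The next lemma, which is the argument of [11], lets us design whole trajectories at once.

**Lemma 3.** *Suppose that a random trajectory satisfies $u_k=L_k^{j_k}x_k+\bar u_k^{j_k}$, where the indices $j_k\in\{1,\dots,K\}$ have an arbitrary joint distribution with $x_0$. Then a stepwise policy with the same laws has the same state marginals and expected cost.*

*Proof.* Set $\gamma_{k,j}(x)=\mathbb P(j_k=j\mid x_k=x)$. By induction on $k$, this policy reproduces the distribution of $(x_k,j_k)$, and hence those of $(x_k,u_k)$ and $x_{k+1}$. ∎

## IV. GMM Steering Policies with Quantized Inputs

Rounding the optimal inputs to a lattice changes the terminal distribution. We arrange the rounding so that, in the coordinates $\xi$ of each pair $e$, it leaves the *same* nonnegative residual density at both ends. The component law $e$ then transports that residual exactly.

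### A. Dither at Both Ends

**Lemma 4.** *Fix $x,y\in\mathbb R^n$ and draw $W\sim\mathcal U(h)$. Let $U$ be the point of $h\mathbb Z^{mN}$ nearest to $U^\star(x,y)+W$, and put $W'=U-U^\star(x,y)-W$. Then $W'\sim\mathcal U(h)$, and $U$ steers*
$$x_0=x-\Phi^{-1}\mathbf BW'\qquad\text{to}\qquad x_N=y+\mathbf BW.$$

*Proof.* The vector $U^\star(x,y)+W$ is uniform modulo the lattice, so its rounding error is uniform, as in [10]. The second claim follows by substitution into $x_N=\Phi x_0+\mathbf BU$. ∎

The vectors $W$ and $W'$ are dependent, but we only need their separate distributions.

### B. Making Room for the Dither

Fix $h>0$ and put $\beta=C_0\kappa^6h^2$, where the absolute constant $C_0\ge1$ is chosen in Lemma 5. Assume $\beta\le2^{-13}$. Let $\bar l\ge0$ be the largest integer with $\beta\,2^{6(\bar l+2)}\le1/2$.

Choose a smooth $\chi\ge0$, supported in $[-1,1]$, whose integer translates sum to one. For $0\le l\le\bar l$, define
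$$h_l=4^lh,\qquad b_l(\xi)=\chi(\log_2\langle\xi\rangle-l)\,(1-\beta\langle\xi\rangle^6)\,\phi(\xi).$$
The function $b_l$ is nonnegative and is supported where $2^{l-1}\le\langle\xi\rangle\le2^{l+1}$. The growing steps $h_l$ will let rare, large inputs use coarser lattices.

Write $\sum_lb_l=a\phi$. Then $0\le a\le1$ and
$$a\ge\tfrac12\ \text{ on }\{\langle\xi\rangle\le2^{\bar l}\},\qquad1-a(\xi)\le2^{19}\beta\langle\xi\rangle^6\ \text{ on }\mathbb R^n.\tag{3}$$
For $\langle\xi\rangle>2^{\bar l}$, the second bound follows from the maximality of $\bar l$.

In the coordinates of pair $e$, the two perturbations in Lemma 4 act through
$$\Xi_e=-S_e^{-1}\Phi^{-1}\mathbf B,\qquad\Xi_e'=(S_e')^{-1}\mathbf B.$$
Let $V_{e,l}=\Xi_eW_1+\Xi_e'W_2$, with independent $W_1,W_2\sim\mathcal U(h_l)$, and define
$$q_e(\xi)=\sum_{l=0}^{\bar l}\mathbb E\,b_l(\xi-V_{e,l}).$$

**Lemma 5.** *If $C_0$ is large enough, then $q_e\le\phi$ and $\int\langle\xi\rangle^2(\phi-q_e)\lesssim\beta$.*

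*Proof.* The vector $V=V_{e,l}$ is centered and satisfies $|V|\le\kappa^3h_l$. Hence
$$|V|^2\le\beta16^l/C_0,\qquad|V|\le2^{-l-6}.$$
Both $b_l(\xi)$ and $b_l(\xi-V)$ therefore vanish unless $2^{l-2}\le\langle\xi\rangle\le2^{l+2}$. On that shell, $\phi(\xi-sV)\le C\phi(\xi)$ for $0\le s\le1$.

Differentiation gives $\|\nabla^2b_l\|\le C4^l\phi$, with $C$ independent of $C_0$. The linear term of Taylor's formula has mean zero, so on the shell
$$\mathbb E\,b_l(\xi-V)\le b_l(\xi)+(C/C_0)\,\beta\langle\xi\rangle^6\phi(\xi).$$
Each point lies in at most five shells. For $\langle\xi\rangle\le2^{\bar l+2}$ we also have $a\le1-\beta\langle\xi\rangle^6$. Thus $q_e\le\phi$ there if $C_0\ge5C$, and $q_e=0$ elsewhere.

Adding centered noise increases second moments. By (3),
$$\int\langle\xi\rangle^2(\phi-q_e)\le\int\langle\xi\rangle^2(1-a)\phi\le2^{19}\beta\int\langle\xi\rangle^8\phi\lesssim\beta.\qquad∎$$

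Next define two compactly supported measures of common mass $p=\int a\phi\in(0,1)$:
$$\hat\rho_0=\sum_e\lambda_e(P_e)_\#(a\phi),\qquad\hat\rho_d=\sum_e\lambda_e(P_e')_\#(a\phi).$$
Let $\hat\pi$ be a $\mathcal C$-optimal coupling of them.

**Lemma 6.** *We have $\int\mathcal C\,d\hat\pi-J^\star\lesssim\beta$. Moreover, $\langle x\rangle\approx\langle y\rangle$ on the support of $\hat\pi$.*

*Proof.* Put $\alpha=d\hat\rho_0/d\rho_0$ and $\alpha'=d\hat\rho_d/d\rho_d$. The value $\alpha(x)$ is an average of the numbers $a(P_e^{-1}(x))$. So (2) and (3) give $1-\alpha(x)\lesssim\beta\langle x\rangle^6$, and likewise for $\alpha'$.

Let $\pi^\star$ be optimal for $\rho_0$ and $\rho_d$. The measure $\alpha(x)\alpha'(y)\pi^\star$ costs at most $J^\star$. Its first marginal falls short of $\hat\rho_0$ by the first marginal of $\alpha(x)(1-\alpha'(y))\pi^\star$. The integral of $\langle x\rangle^2$ against this deficit is
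$$\lesssim\beta\int\langle x\rangle^2\langle y\rangle^6\,d\pi^\star\lesssim\beta.$$
The same holds at the other end. Any coupling of the two deficits therefore costs $\lesssim\beta$, which proves the first claim.

Now let $(x,y)$ be in the support of $\hat\pi$, with $y\ne0$. By (2) and (3), $\langle y\rangle\lesssim2^{\bar l}$, and $\hat\rho_0\ge\rho_0/2$ on $\{\langle\cdot\rangle\le2^{\bar l}\kappa^{-C}\}$. If $\langle x\rangle+3>2^{\bar l}\kappa^{-C}$, then $\langle y\rangle\lesssim\langle x\rangle$ follows at once.

Otherwise, consider the unit ball centered at $x+2\Theta y/|\Theta y|$. Its volume is at least $n^{-n/2}$, so its $\hat\rho_0$-mass is at least $\exp(-\kappa^C\langle x\rangle^2)$. For a support point $(\tilde x,\tilde y)$ with $\tilde x$ in this ball, (F1) gives
$$3|\Theta\tilde y|\ge(\tilde x-x)^{\mathrm T}\Theta\tilde y\ge(\tilde x-x)^{\mathrm T}\Theta y\ge|\Theta y|.$$
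Since $\int\exp(|\xi|^2/4)\phi=2^{n/2}$, the set of such $\tilde y$ has $\rho_d$-mass at most $\exp(n+1-\kappa^{-C}|y|^2)$. Comparing the two masses yields $\langle y\rangle\lesssim\langle x\rangle$. The reverse bound follows by exchanging the two ends. ∎

### C. Construction of the Policy

**Theorem 1.** *Under Assumption 1, there is an absolute constant $C$ such that, for all $K\ge r+t$,*
$$\Delta_K^{\rm step}\le\kappa^C\,(K-r-t+1)^{-2/m}.$$
*The bound is achieved by an exact policy that uses at most $r+t-1$ component laws and otherwise only constant inputs.*

*Proof.* Assume first that $\beta\le2^{-13}$. We define a random trajectory with two branches.

*Step 1: The quantized branch, taken with probability $p$.* Draw $(X,Y)\sim\hat\pi/p$. By disintegration, attach labels $(e,l,\xi)$ and $(e',l',\xi')$, each distributed as $\lambda_eb_l(\xi)\,d\xi/p$, such that $X=P_e(\xi)$ and $Y=P'_{e'}(\xi')$. Put $j=\min(l,l')$. Given the labels, draw independently:

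- $F\sim\mathcal U(h_l)$ and $F'\sim\mathcal U(h_{l'})$;
- $Z$, uniform on the centers of the cubes of side $h_j$ that tile $[-h_l/2,h_l/2]^{mN}$;
- $Z'$, defined in the same way with $l'$ in place of $l$.

Apply Lemma 4 with step $h_j$ and a fresh $W$ to the points
$$P_e(\xi+\Xi_eZ+\Xi_e'F),\qquad P'_{e'}(\xi'+\Xi_{e'}F'+\Xi'_{e'}Z').$$
We obtain $U\in h_j\mathbb Z^{mN}$ and a trajectory with endpoints
$$x_0=P_e\big(\xi+\Xi_e(Z+W')+\Xi_e'F\big),\qquad x_N=P'_{e'}\big(\xi'+\Xi_{e'}F'+\Xi'_{e'}(Z'+W)\big).$$

Given the labels and $F,F',Z,Z'$, each of $W$ and $W'$ has distribution $\mathcal U(h_j)$. Given the labels, therefore, $Z+W'$ and $F$ are independent with distribution $\mathcal U(h_l)$. Likewise, $F'$ and $Z'+W$ are independent with distribution $\mathcal U(h_{l'})$. This branch thus contributes
$$\sum_e\lambda_e(P_e)_\#q_e\qquad\text{and}\qquad\sum_e\lambda_e(P'_e)_\#q_e\tag{4}$$
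to the initial and terminal distributions.

*Step 2: The residual branch, taken with probability $1-p$.* Draw $(e,\xi)$ from $\lambda_e(\phi-q_e)(\xi)\,d\xi/(1-p)$. This is a probability distribution by Lemma 5 and because $\int q_e=p$. Start at $P_e(\xi)$ and follow component law $e$ to $P_e'(\xi)$. Adding these contributions to (4) gives exactly $\rho_0$ and $\rho_d$, by (2).

*Step 3: Cost.* By Lemma 5, the residual branch contributes $\lesssim\beta$. On the quantized branch,
$$(x_0,U)=(X,U^\star(X,Y))+\delta.$$
Given the labels, $\delta$ is a linear function of the centered vectors $F,F',Z,Z',W,W'$. It therefore has conditional mean zero, and $|\delta|\lesssim h_l+h_{l'}$. Since $J$ is quadratic, this branch contributes at most
$$\int\mathcal C\,d\hat\pi+\kappa^C\sum_lh_l^2\int b_l\ \le\ \int\mathcal C\,d\hat\pi+\kappa^Ch^2\int\langle\xi\rangle^4\phi.$$
Lemma 6 now gives $\mathbb E[J]-J^\star\lesssim h^2$.

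*Step 4: Number of laws.* By (2) and Lemma 6, $2^l\approx\langle X\rangle\approx\langle Y\rangle\approx2^{l'}$. Also $h_l,h_{l'}\le1$. On the quantized branch, each input therefore satisfies
$$u_k\in4^jh\,\mathbb Z^m,\qquad|u_k|\le\kappa^C2^j.$$
For each $j$ there are at most $(3\kappa^C2^{-j}/h)^m$ nonzero vectors of this kind. Summing over $j$ and including zero gives at most $(\kappa^{C'}/h)^m$ constant inputs, with $C'$ absolute. Lemmas 2 and 3 convert the trajectory into an exact stepwise policy that uses these constants and the component laws.

Finally, take $h=\kappa^{C'}(K-r-t+1)^{-1/m}$. If this choice violates $\beta\le2^{-13}$, use the component laws alone. Their cost is $\lesssim1$, and in this case $1\lesssim h^2$. ∎

**Remark 1.** Constant inputs alone do not suffice. With a finite alphabet, $x_N-\Phi x_0$ is bounded, so $\mathcal N(0,I)$ cannot be steered to $\mathcal N(0,4\Phi\Phi^{\mathrm T})$. Note also that, unlike in [1], the intermediate state distributions need not be GMMs.

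## V. Lower Bounds on the Excess Cost

An affine law can follow the optimal input over a much larger set than a constant can, and that set need not be convex or connected. We bound its measure by a Fourier argument.

### A. A Scalar Map and Its Affine Approximations

Let $\nu_\eta=(1-\eta)\mathcal N(0,1)+\eta\,\mathcal N(1,1)$. Let $\tau(z)=z+\eta v_\eta(z)$ be the increasing map from $\mathcal N(0,1)$ to $\nu_\eta$. Choose $\psi$ with $\psi'=\tau$, let $\psi^*$ be its convex conjugate, and put
$$D(z,w)=\psi(z)+\psi^*(w)-zw=\int_{\tau(z)}^w(\tau^{-1}(s)-z)\,ds\ \ge\ 0.$$

**Lemma 7.** *As $\eta\to0$, $v_\eta$ converges in $C^2$ on compact sets to $v(z)=\int_0^1\exp(zs-s^2/2)\,ds$. There are absolute $\eta_0,c_0>0$ such that, for $0<\eta\le\eta_0$, $|z|\le1$ and $w\in\mathbb R$,*
$$v_\eta''(z)\ge c_0,\qquad D(z,w)\ge\tfrac14(w-\tau(z))^2.$$

*Proof.* Let $\Psi$ be the standard normal distribution function. Then $(1-\eta)\Psi(\tau)+\eta\Psi(\tau-1)=\Psi(z)$, and so $z\le\tau(z)\le z+1$.

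By the implicit function theorem, $\tau$ is smooth in $(z,\eta)$ up to $\eta=0$, where
$$\partial_\eta\tau=\frac{\Psi(z)-\Psi(z-1)}{\phi(z)}=v(z).$$
This proves the convergence. Since $v''>0$, it also proves the first inequality.

For small $\eta$ we have $\tau'\le2$ on $[-2,2]$. It follows that $|\tau(z')-\tau(z)|\le2|z'-z|$ for all $|z|\le1$ and $z'\in\mathbb R$. Indeed, use the derivative bound if $|z'-z|\le1$, and $0\le\tau-\mathrm{id}\le1$ otherwise. The integral formula for $D$ now gives the second inequality. ∎

For $d\le q$ and $0<s\le1/2$, define
$$\omega_{q,d}(s)=\begin{cases}s^d,&q>2d,\\ s^d\log^d(1/s),&q=2d,\\ s^{q/2},&q<2d.\end{cases}$$

**Lemma 8.** *Let $0<\eta\le\eta_0$, and let $z$ be a standard Gaussian vector conditioned on $[-1,1]^q$. Suppose that any $d$ columns of $G\in\mathbb R^{d\times q}$ are linearly independent. Then every affine map $\ell:\mathbb R^q\to\mathbb R^d$ satisfies*
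$$\mathbb E\exp\Big(-\frac{|Gv_\eta(z)-\ell(z)|^2}{2s^2}\Big)\le C_G\,\omega_{q,d}(s),$$
*where $C_G$ depends only on $G$. If $G=I_q$, the left side is at most $(C_1\sqrt s)^q$, with $C_1\ge1$ absolute.*

*Proof.* Let $\zeta\sim\mathcal N(0,I_d)$ be independent of $z$. The left side equals
$$\mathbb E\exp\big(\mathrm i\,\zeta^{\mathrm T}(Gv_\eta(z)-\ell(z))/s\big).$$
For fixed $\zeta$, the expectation over $z$ factors into $q$ scalar integrals. Let $g_i$ be the $i$th column of $G$. The $i$th phase has second derivative $(g_i^{\mathrm T}\zeta)v_\eta''/s$, regardless of $\ell$. By (F3) and Lemma 7, the left side is at most
$$\mathbb E\prod_{i=1}^qf_i,\qquad f_i=\min\big(1,\ C\,|s/g_i^{\mathrm T}\zeta|^{1/2}\big).$$
If $G=I_q$, the factors are independent and $\mathbb E|\zeta_1|^{-1/2}<\infty$. This proves the second claim.

In general, consider the $q$ cyclic windows $\mathcal W$ of $d$ consecutive indices. Each index belongs to $d$ windows, so Hölder's inequality gives
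$$\mathbb E\prod_if_i\le\max_{\mathcal W}\ \mathbb E\prod_{i\in\mathcal W}f_i^{q/d}.$$
The vector $(g_i^{\mathrm T}\zeta)_{i\in\mathcal W}$ is a nondegenerate Gaussian. The right side is therefore at most
$$C_G\Big(\int_{\mathbb R}\min\big(1,|s/\sigma|^{q/(2d)}\big)\exp(-c_G\sigma^2)\,d\sigma\Big)^d.$$
In the three cases, the integral is $O(s)$, $O(s\log(1/s))$ and $O(s^{q/(2d)})$, respectively. ∎

### B. Worst-Case Mixtures for an Arbitrary System

In this subsection, constants may depend on the problem data but not on $K$.

**Theorem 2.** *Fix any cost and any system satisfying Assumption 1 with $\operatorname{rank}B_0=m$. There are a Gaussian $\rho_0$, a GMM $\rho_d$ with $2^n$ components, and $c>0$ such that, for all $K\ge2$,*
$$\Delta_K^{\rm step}\ge c\begin{cases}K^{-2/m},&n>2m,\\ K^{-2/m}(\log K)^{-2},&n=2m,\\ K^{-4/n},&n<2m.\end{cases}$$
*In particular, if $n>2m$, these mixtures satisfy $\Delta_K^{\rm step}\asymp K^{-2/m}$ as $K\to\infty$.*

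*Proof.* The matrix $G_0$ of Lemma 1 has rank $m$. Choose an invertible $M$ such that $G=G_0M^{-\mathrm T}$ is an $m\times n$ Vandermonde matrix with distinct nodes. Introduce the coordinates
$$z=M^{-1}x_0,\qquad w=M^{\mathrm T}\Theta x_N,$$
so that $x_0^{\mathrm T}\Theta x_N=z^{\mathrm T}w$. Take $\eta=\eta_0$, and define $\rho_0$ and $\rho_d$ by $z\sim\mathcal N(0,I_n)$ and $w\sim\nu_\eta^{\otimes n}$.

The quantity $\mathbb E\,\mathcal C(x_0,x_N)-\mathbb E\sum_iD(z_i,w_i)$ depends only on the two marginals. The coupling $w=\tau(z)$ makes the nonnegative sum vanish, so this quantity equals $J^\star$. By (1), every exact policy satisfies
$$\mathbb E[J]-J^\star\ge\mathbb E\Big[\sum_iD(z_i,w_i)+\|u_0-u_0^\star(Mz,0)-Gw\|_{R_0}^2\Big].\tag{5}$$

For $z\in[-1,1]^n$, Lemma 7 and the triangle inequality bound the integrand below by
$$c\,|u_0-u_0^\star(Mz,0)-Gz-\eta Gv_\eta(z)|^2.$$
The input $u_0$ is one of $K$ affine functions of $z$. So there are affine maps $\ell_1,\dots,\ell_K$ for which the integrand is at least $c\min_j|Gv_\eta(z)-\ell_j(z)|^2$ on the cube.

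By Lemma 8, Markov's inequality and a union bound,
$$\mathbb P\Big(\min_j|Gv_\eta(z)-\ell_j(z)|\le s\ \Big|\ z\in[-1,1]^n\Big)\le2C_GK\,\omega_{n,m}(s).$$
In the three cases, take $s$ to be a small constant times $K^{-1/m}$, $K^{-1/m}/\log K$ and $K^{-2/n}$, respectively. The right side is then at most $1/2$, so the excess cost is at least $cs^2$. ∎

**Remark 2.** The proof restricts only the first input, so arbitrary control at later times cannot improve these orders. Under a single-draw policy, $w$ itself is one of $K$ affine functions of $z$. The first term of (5) and Lemma 8 with $G=I_n$ then give $\Delta_K^{\rm once}\ge cK^{-4/n}$. On these mixtures, redrawing therefore strictly improves the exponent whenever $n>2m$.

For a single input, the rate can be certified without product structure. By [16, Cor. 5], the Brenier map between smooth positive densities on $\mathbb R^n$ is a smooth diffeomorphism. Let $\nabla\varphi$ be this map from $\rho_0$ to $\Theta_\#\rho_d$. The optimal first input is $f(x)=u_0^\star(x,\Theta^{-1}\nabla\varphi(x))$.

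**Proposition 1.** *If $m=1$ and $\nabla^2f$ has rank at least three at some point, then $\Delta_K^{\rm step}\asymp K^{-2}$ as $K\to\infty$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, take a closed ball on which the rank is at least three. For $x$ in this ball and any $w$, convexity and $\nabla^2\varphi^*\succ0$ give
$$\varphi(x)+\varphi^*(w)-x^{\mathrm T}w\ge c\min(1,|w-\nabla\varphi(x)|^2).$$
As in (5), the excess cost is then at least the expectation of $c\min(1,|u_0-f(x_0)|^2)$ over the ball.

Let $\vartheta\ge0$ be a nonzero smooth function supported inside the ball. Littman's theorem [17] states that a smooth compactly supported measure on a hypersurface with at least three nonzero principal curvatures has Fourier transform $O(|\cdot|^{-3/2})$. Applied to the graph of $f$, it gives
$$\Big|\int\vartheta\,\exp\big(\mathrm i\sigma(f-\ell)\big)\Big|\le C(1+|\sigma|)^{-3/2},$$
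uniformly over affine $\ell$. The Gaussian identity used in Lemma 8 yields $\int_{\{|f-\ell|\le s\}}\vartheta\le Cs$.

For $s=c/K$ with $c$ small, all $K$ laws therefore miss $f$ by more than $s$ on a subset of the ball carrying half of $\int\vartheta$. This subset has $\rho_0$-mass bounded below, which proves the claim. ∎

## VI. An Exponential Separation on a Single-Input System

The bounds of Section V hold for fixed data. We now fix the relative accuracy and let the dimension grow.

Let $n\ge2$ and $N=n$. Let every $A_k$ be the cyclic shift of the coordinates, and let $B_k=\mathbf e_1$, $Q_k=0$ and $R_k=1$. Then $\Phi=I_n$ and $\mathbf B$ is a permutation matrix, so $J=|x_N-x_0|^2$. For $0<\theta<1$, put $\eta=\theta/n$ and
$$\rho_0=\mathcal N(0,I_n),\qquad\rho_d=(1-\theta)\,\mathcal N(0,I_n)+\eta\sum_{i=1}^n\mathcal N(\mathbf e_i,I_n).$$

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. For each $\varepsilon\in(0,c)$ there are $\theta$ and $C_\varepsilon$, independent of $n$, such that in the example above:*

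1. *the LP policy of [1] costs at least $nJ^\star$;*
2. *every exact single-draw policy of cost at most $(1+\varepsilon)J^\star$ has $K\ge\frac14(c/\varepsilon)^{n/8}$ laws;*
3. *some exact stepwise policy of cost at most $(1+\varepsilon)J^\star$ has $K\le C_\varepsilon n^C$ laws.*

*Proof.* Put $\Lambda=\int v^2\phi$ and $\Lambda_\eta=\int v_\eta^2\phi$. We have $1\le\Lambda<\infty$, because $\int v\phi=1$ and $v(z)\le\exp|z|$. By Fatou's lemma, $\liminf_{\eta\to0}\Lambda_\eta\ge\Lambda$.

Set $c=(32\Lambda\,\mathrm e^4C_1^4)^{-1}$. Choose $\theta\le\min(\eta_0,1/(2\Lambda))$ so small that $(1-\theta)^{-1}\le1+\varepsilon$ and $\Lambda_\eta\ge(1-\varepsilon)\Lambda$ for all $\eta\le\theta$.

*Upper bound on $J^\star$.* We interpolate the densities linearly, as in [18]. Since $(v\phi)'(z)=\phi(z)-\phi(z-1)$, the curve $\varrho_s=(1-s)\rho_0+s\rho_d$ solves the continuity equation with flux $\mathbf F_i(x)=\eta\,v(x_i)\phi(x)$. Also $\varrho_s\ge(1-\theta)\phi$. By (F2),
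$$J^\star\le(1+\varepsilon)\,n\eta^2\Lambda\le\theta/n.\tag{6}$$
The LP policy translates a total mass $\theta$ by unit vectors, so it costs $\theta$. This proves statement 1.

*Lower bound on the cost of any exact policy.* Write $z=x_0$ and $w=x_N$. Although $\rho_d$ is not a product, each of its coordinates has distribution $\nu_\eta$. Hence
$$\mathbb E(w_i-z_i)^2=\eta^2\Lambda_\eta+2\,\mathbb ED(z_i,w_i).$$
Define
$$\mathcal I=\{i:|z_i|\le1\},\qquad H=\eta^{-2}\sum_{i\in\mathcal I}(w_i-\tau(z_i))^2.$$
Lemma 7 gives
$$\mathbb E[J]\ge(1-\varepsilon)\,n\eta^2\Lambda+\tfrac12\eta^2\,\mathbb EH.\tag{7}$$

*Stepwise policies.* By (7), $J^\star\ge\theta^2/(2n)$. Theorem 1 applies with $\kappa=n$, $m=1$, $r=1$ and $t=n+1$. It gives excess cost at most $n^C(K-n-1)^{-2}$. Statement 3 follows after enlarging $C$.

*Single-draw policies.* Suppose the cost is at most $(1+\varepsilon)J^\star$. Then (6) and (7) give $\mathbb EH\le8\varepsilon n\Lambda$. With $s^2=32\varepsilon\Lambda$, Markov's inequality yields $\mathbb P(H\le ns^2)\ge3/4$.

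The indices belong to $\mathcal I$ independently, each with probability greater than $1/2$. So $\mathbb P(|\mathcal I|\ge n/2)\ge1/2$, and therefore
$$\mathbb P\big(H\le ns^2,\ |\mathcal I|\ge n/2\big)\ge\tfrac14.\tag{8}$$

Let $H_j(z)$ be the value of $H$ when law $j$ is applied at $z$. Then $H\ge\min_jH_j(z)$, whatever the selection probabilities are.

Condition on $\mathcal I$ and on the coordinates of $z$ outside $\mathcal I$. Then $H_j=|v_\eta(z_{\mathcal I})-\ell_j(z_{\mathcal I})|^2$ for an affine map $\ell_j$. By Lemma 8, the conditional probability that $H_j\le ns^2$ is at most $\mathrm e^{n/2}(C_1\sqrt s)^{|\mathcal I|}$.

Since $\varepsilon<c$, we have $s\le1/2$ and $C_1\sqrt s\le1$. A union bound in (8) gives
$$\tfrac14\le K\,(\mathrm eC_1\sqrt s)^{n/2}=K\,(\varepsilon/c)^{n/8},$$
which is statement 2. ∎

## VII. Conclusion

We studied how many affine laws are needed for exact and nearly optimal GMM steering of controllable linear systems with invertible state matrices. The single-draw architecture of [1] can need exponentially many laws, even with one input and $n+1$ target components. If the law is redrawn at every step, the same component laws and a finite input alphabet achieve excess cost $O(K^{-2/m})$, with a constant polynomial in the dimensions and conditioning. This order is optimal in the worst case when $n>2m$ and $B_0$ has full column rank. Efficient evaluation of the selection probabilities, the logarithmic gap at $n=2m$, and the constrained problems of [1] are not settled here.
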